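\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\var}{\operatorname{var}}

\title{Long Memory in Dynamic Factor Models:\\ A Short Proof of the Consistency Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the consistency rate stated by \citet{WH} for the two-sided dynamic principal components estimator when the common component has long memory. The proof rests on two observations. First, truncation can be analyzed through the projection onto the column space of the loadings. This projection is explicit, so no regularity theory for eigenvectors is needed. Second, the loadings can be frozen within each smoothing window. The frozen process has a bounded spectrum, so no cumulant bounds for long-memory periodograms are needed. The resulting rate is at least as fast as theirs in every case, and it holds without their restrictions on the spread of the memory parameters.
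\end{abstract}

\section{Introduction}

In the generalized dynamic factor model of \citet{FHLR00}, a few shocks drive a large panel of time series through filters of possibly infinite order. The common component is estimated by the dynamic principal components of \citet{Brillinger}. One smooths the periodogram, projects onto its leading eigenvectors at each frequency, and truncates the resulting two-sided filter.

Under short memory, rates for this method were obtained by \citet{FHLR04}; see also \citet{BLL} and \citet[Remark 10]{GBRD}. Long-memory factor models with a static representation are studied by \citet{Cheung}, \citet{Ergemen} and \citet{AHT}. The closest work is \citet{WH}, henceforth WH. Their main theorem (Proposition 2) gives a rate when the common component has long memory and need not have a static representation. We know of no proof other than theirs.

Their argument faces two obstacles. The first is truncation. They control it through the regularity of the eigenprojections of a spectral density with a pole, which requires an induction over the factors when the memory parameters differ across factors. We use instead the projection $P(\theta)$ onto the column space of the loadings. It reproduces the common component exactly and is uniformly within $O(1/n)$ of the leading eigenprojection. When memory varies across factors, it does not depend on the memory parameters at all.

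The second obstacle is the sampling error of the smoothed periodogram, for which WH develop multivariate long-memory cumulant bounds and a long bias analysis. We freeze the loadings at the center of the smoothing window. One second-moment integral bounds the cost of doing so. The frozen process has a bounded spectrum and satisfies an elementary variance inequality. A perturbation bound for a single row of the eigenprojection then finishes the proof. This last step also closes a gap in the argument of WH, described in Section \ref{sec:feasible}.

The individual tools have precedents. From WH we keep the ideas that the eigengap offsets the pole and that errors should be integrated over frequency. Freezing is a form of Bartlett's approximation, used under long memory by \citet{Robinson} and \citet{GK}. Our perturbation lemma is an argument of the type of \citet{DK}, applied row by row as in \citet{FWZ} and \citet{CTP}, with the perturbation measured in a relative norm as in \citet{JW}. Lemma \ref{lem:fourier}(i) is an easy case of the weighted inequality for Fourier partial sums \citep{HMW}. The formula for the derivative of a projection is in \citet{GP}. We prove the versions we need.

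Section \ref{sec:model} states the model and Section \ref{sec:pca} defines the estimator. Section \ref{sec:main} gives the results and deduces the theorem of WH. Section \ref{sec:conclusion} concludes. The proofs are in Appendices \ref{app:A}--\ref{app:D}.

\section{The Model}\label{sec:model}

We observe $X_t=(x_{1t},\dots,x_{nt})'$ for $1\le t\le T$, where
\[
X_t=\chi_t+\xi_t,\qquad \chi_t=\mathbf B(L)u_t,\qquad \xi_t=B_\xi(L)\epsilon_t .
\]
The common shock $u_t$ has fixed dimension $q$, and the filters may be two-sided. The target is $\chi_{it}$.

Frequencies lie in $\Pi=(-\pi,\pi]$, regarded as a circle, so that $|\theta-\omega|$ is circular distance. We write $\iota=\sqrt{-1}$ and $d\mu=d\theta/2\pi$, and take spectral densities with respect to $\mu$. A filter $f(L)=\sum_hf_hL^h$ is identified with its transfer function:
\[
f(\theta)=\sum_hf_he^{-\iota h\theta},\qquad f_h=\int f(\theta)e^{\iota h\theta}\,d\mu,\qquad f^{[M]}(\theta)=\sum_{|h|\le M}f_he^{-\iota h\theta}.
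\]
A dot denotes differentiation in $\theta$, and $e_i$ is the $i$th unit vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Eigenvalues $\lambda_k(S)$ are in decreasing order. The \emph{leading projection} of $S$ is the orthogonal projection onto its first $q$ eigenvectors, with ties broken measurably.

\subsection{Assumptions}

All constants below are independent of $n$, $i$ and $\theta$.

\begin{assumption}[Shocks]\label{as:shocks}
$Z_t=(u_t',\epsilon_t')'$ is centered white noise with finite fourth moments, and $u_t$ is orthonormal and uncorrelated with $\epsilon_t$. For row vectors $v_1,\dots,v_4$,
\[
|\cum(v_1Z_{t_1},\dots,v_4Z_{t_4})|\le C\,\mathbf 1\{t_1=\dots=t_4\}\prod_k\|v_k\|.
\]
Also $\|B_\xi(\theta)\|\le C$, and the spectral density of $\xi_t$ satisfies $\|\Sigma_\xi(\theta)\|\le\Lambda$.
\end{assumption}

\begin{assumption}[Memory]\label{as:memory}
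The entries of $\mathbf B(\theta)$ are $(1-e^{-\iota\theta})^{-d_{il}}G_{il}(\theta)$, and either
\begin{enumerate}[(a)]
\item $d_{il}=d_l$ depends only on the factor, or
\item $d_{il}=d_i$ depends only on the row.
\end{enumerate}
The numbers $\tilde d=\inf d_{il}$ and $d=\sup d_{il}$ satisfy $0\le\tilde d\le d<1/2$. We put $\Delta=d-\tilde d$.
\end{assumption}

\begin{assumption}[Loadings]\label{as:loadings}
$G$ is twice differentiable on the circle, and
\[
cnI\preceq G^*G\preceq CnI,\qquad \|\dot G\|+\|\ddot G\|\le C\sqrt n,\qquad \|e_i^*G\|\le C .
\]
\end{assumption}

\begin{assumption}[Window]\label{as:window}
The kernel $W$ is symmetric, nonnegative and Lipschitz, is supported on $[-\rho,\rho]$, and has integral one.
\end{assumption}

\textbf{Remark.} These are Assumptions 1--6 and 8 of WH, without the smoothness and the lower bound that they impose on $\Sigma_\xi$. Assumption \ref{as:shocks} spells out two conventions that they use in proving the last lemma of their Appendix E. One is that $B_\xi$ is bounded, which is the same as the bound on $\Sigma_\xi$ when $\epsilon_t$ is orthonormal. The other is that $Z_t$ is white to fourth order, meaning that its fourth cumulants vanish unless the four dates agree.

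\medskip
We write $\lesssim$ for an inequality up to a constant that depends only on $q$, $d$, $W$ and the constants above. Set
\[
s=2\ \text{ in case (a)},\qquad s=\tfrac12\ \text{ in case (b)}.
\]
A common memory parameter is counted under case (a). For $\theta\ne0$ define
\[
\varphi(\theta)=(1-e^{-\iota\theta})^{-\tilde d},\qquad A=\mathbf B/\varphi,\qquad P=A(A^*A)^{-1}A^* .
\]
Then $P\mathbf B=\mathbf B$. The next lemma, proved in Appendix \ref{app:A}, contains everything we use about the loadings.

\begin{lemma}\label{lem:loadings}
Under Assumptions \ref{as:memory} and \ref{as:loadings}, the following hold.
\begin{enumerate}[(i)]
\item For $\theta\neq0$ we have $\lambda_q(A^*A)\gtrsim n$, $\|\mathbf B\|\lesssim\sqrt n\,|\theta|^{-d}$, and
\[
\|\dot A\|\lesssim\sqrt n\,|\theta|^{-\Delta}(1+\Delta/|\theta|),\qquad \|e_i^*P\|\lesssim n^{-1/2}|\theta|^{-\Delta}.
\]
\item Let $S=\sigma A(\theta)A(\theta)^*+\Xi$, where $\sigma\gtrsim|\theta|^{-2\tilde d}$ and $0\preceq\Xi\preceq\Lambda I$. Let $K$ be the leading projection of $S$. Then
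\[
\lambda_q(S)\gtrsim n|\theta|^{-2\tilde d}\gtrsim n,\qquad \lambda_{q+1}(S)\le\Lambda,\qquad \|K-P(\theta)\|\lesssim1/n .
\]
\item $\sum_{|h|>m}\|e_i^*P_h\|^2\lesssim m^{-2s}$ for all $m\ge1$.
\end{enumerate}
\end{lemma}

By part (i), the spectral density $\Sigma=\mathbf B\mathbf B^*+\Sigma_\xi$ of $X_t$ satisfies
\begin{equation}\label{eq:size}
\|\Sigma(\theta)\|\le\tr\Sigma(\theta)\lesssim n|\theta|^{-2d},\qquad\text{and hence}\qquad \E\|X_t\|^2\lesssim n .
\end{equation}

\section{Dynamic PCA Approach}\label{sec:pca}

For a process $y_t$ let $J_y(\omega)=T^{-1/2}\sum_{t=1}^Ty_te^{-\iota t\omega}$, and let $\omega_j=2\pi j/T$. With bandwidth $B_T\in(0,1]$, the smoothed periodogram is
\[
\widehat\Sigma_n(\theta)=\frac{2\pi}{TB_T}\sum_{0<|j|<T/2}W\Big(\frac{\theta-\omega_j}{B_T}\Big)J_X(\omega_j)J_X(\omega_j)^* .
\]
Let $\widehat K(\theta)$ be its leading projection. With truncation lag $M=M(T)\ge1$, the estimator is
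\begin{equation}\label{eq:estimator}
\widehat\chi_{it}=\sum_{h=\max\{t-T,-M\}}^{\min\{t-1,M\}}e_i^*\widehat K_hX_{t-h}.
\end{equation}
This is the estimator of WH, with the Fourier sign fixed so that $\widehat K(\theta)$ is the transfer function of the untruncated filter.

\section{Consistency of the Long Memory DFM}\label{sec:main}

\subsection{Consistency of the Oracle Estimator}

Every deterministic filter that is uniformly close to $P$ recovers the common component after truncation, however irregular it may be.

\begin{prop}\label{prop:oracle}
Let Assumptions \ref{as:shocks}--\ref{as:loadings} hold. Let $K(\theta)$ be a deterministic measurable matrix function with $\sup_{\theta\neq0}\|K(\theta)-P(\theta)\|\lesssim1/n$. Then, for all $M\ge1$,
\[
\Big(\E\big|e_i^*K^{[M]}(L)X_t-\chi_{it}\big|^2\Big)^{1/2}\lesssim n^{-1/2}+\sqrt n\,M^{d-s}.
\]
\end{prop}

By Lemma \ref{lem:loadings}(ii), this applies to the usual oracle filter, the leading projection of $\Sigma(\theta)$.

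\subsection{Feasible Estimation of the Common Component}\label{sec:feasible}

\begin{prop}\label{prop:main}
Let Assumptions \ref{as:shocks}--\ref{as:window} hold, fix $0<a<b<1$, and put
\[
\delta=B_T^{1-\Delta}+\frac1{TB_T}.
\]
There is an $n_0$, and for every $\eta>0$ a constant $C_\eta$, such that
\begin{equation}\label{eq:main}
\mathbb P\Big[\,|\widehat\chi_{it}-\chi_{it}|>C_\eta\big(n^{-1/2}+\sqrt n\,M\delta+\sqrt n\,M^{d-s}\big)\Big]\le\eta
\end{equation}
for all $n\ge n_0$, $i\le n$, $T\ge3$, $M\ge1$, $B_T\in(0,1]$ and $aT\le t\le bT$.
\end{prop}

\paragraph{The theorem of WH.}
Their Proposition 2 states that $r^{(n)}(\widehat\chi_{it}-\chi_{it})$ is bounded in probability as $n,T\to\infty$ with $t/T$ bounded away from $0$ and $1$. Here $r^{(n)}=\min(r_0,r_1,r_2)$, where
\[
r_0=\sqrt n,\qquad r_1=\frac1{\sqrt n\,M\delta^{(T,n)}},\qquad \delta^{(T,n)}=B_T^{1-2\Delta}+\frac{\log T}{TB_T},
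\]
and $r_2$ is of the following order.
\begin{enumerate}
\item For a common $d$, it is $M/(\sqrt n\log M)$ if $d=0$ or if $\xi_t$ is orthonormal white noise. Otherwise it is the minimum of this quantity and $\sqrt n\,M^{2d}/\log M$.
\item In case (a) it is $n^{-1/2}M^{1/2+\rho_q^{(q)}-d}$. The exponent $\rho_q^{(q)}$ is defined by a recursion that gives $\rho_q^{(q)}\le\dots\le\rho_0^{(q)}=1$.
\item In case (b), provided $4\Delta+2d<1$, it is $n^{-1/2}M^{1/2-2\Delta-d}$.
\end{enumerate}
In each case $r_2\lesssim n^{-1/2}M^{s-d}$ for $M\ge2$. Moreover $\delta\le\delta^{(T,n)}$. So the three terms in \eqref{eq:main} are at most constant multiples of $1/r_0$, $1/r_1$ and $1/r_2$. Proposition \ref{prop:main} therefore implies every case of their theorem, along every path $(n,T(n))$.

\medskip
\textbf{Remark.} WH derive $r_1$ from their Lemma C.1, which asserts that
\[
\E\int|\theta|^{2\tilde d}\,\|\widehat\Sigma_n(\theta)-\Sigma(\theta)\|\,d\theta=O(n\delta^{(T,n)}).
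\]
A square root is lost in its proof when passing from the variance to the standard deviation, and the assertion fails as stated. To see this, let $x_{it}=u_t+\xi_{it}$ with independent standard Gaussian white noises. The periodogram ordinates of $n^{-1/2}\sum_ix_{it}$ at the Fourier frequencies in $(0,\pi)$ are independent exponential variables with mean $n+1$. The left side is thus at least of order $n(TB_T)^{-1/2}$. For $B_T=T^{-1/2}$ this is $nT^{-1/4}$, while the right side is $O(nT^{-1/2}\log T)$. The rate $r_1$ is nevertheless correct. In a single row of $\widehat K$, the term that is linear in the sampling error carries an extra factor $n^{-1/2}$; see Lemma \ref{lem:row}.

\paragraph{Polynomial tuning.}
Take $T=n^\kappa$ and $B_T=T^{-1/(2-\Delta)}$. The bound in \eqref{eq:main} tends to zero for a suitable $M$ as soon as
\[
\kappa>\frac{2-\Delta}{2(1-\Delta)}\Big(1+\frac1{s-d}\Big).
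\]
For a common $d$ the threshold is $1+1/(2-d)<5/3$, against $2$ in WH. In case (b) with $d=0.25$ and $\Delta=0.1$ it is about $5.3$, against $23.6$.

\section{Conclusion}\label{sec:conclusion}

The consistency rate of the two-sided estimator under long memory follows from the explicit projection onto the loadings, a variance bound for processes with bounded spectrum, and a one-row perturbation bound. The argument needs neither the gap dominance condition of WH (their Assumption 7) nor the condition $4\Delta+2d<1$. We do not claim that \eqref{eq:main} is sharp. In particular, the faster decay of the filter coefficients that their simulations suggest in case (b) remains open.

\appendix
\bigskip
\noindent
The proofs are arranged as follows. Proposition \ref{prop:oracle} uses Lemmas \ref{lem:loadings} and \ref{lem:fourier}. Proposition \ref{prop:main} uses Proposition \ref{prop:oracle} and Lemma \ref{lem:row}, which rests on Lemma \ref{lem:loadings} and the two lemmas of Appendix \ref{app:D}. We twice use the fact that orthogonal projections of equal rank satisfy
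\begin{equation}\label{eq:proj}
\|P_1-P_2\|=\|(I-P_1)P_2\|\le1
\end{equation}
\citep[Theorem I.5.5]{SS}.

\section{Proof of Lemma \ref{lem:loadings}}\label{app:A}

\begin{proof}
(i) We have $A=GD$ in case (a) and $A=DG$ in case (b), where $D$ is diagonal with entries $(1-e^{-\iota\theta})^{-\alpha}$, $\alpha\in[0,\Delta]$. Since $2|\theta|/\pi\le|1-e^{-\iota\theta}|\le2$,
\[
D^*D\succeq I/2,\qquad \|D\|\lesssim|\theta|^{-\Delta},\qquad \|\dot DD^{-1}\|\lesssim\Delta/|\theta| .
\]
The first three bounds now follow from Assumption \ref{as:loadings}. In particular $A^+=(A^*A)^{-1}A^*$ has norm $\lesssim n^{-1/2}$. The last bound follows from $P=AA^+$ and $\|e_i^*A\|\le\|D\|\,\|e_i^*G\|$.

(ii) Weyl's inequalities and (i) give the eigenvalue bounds. Write $K=SN$, where $N$ inverts $S$ on the range of $K$ and vanishes on its orthogonal complement. Since $(I-P)S=(I-P)\Xi$, \eqref{eq:proj} gives
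\[
\|K-P\|=\|(I-P)\Xi N\|\le\Lambda/\lambda_q(S)\lesssim1/n .
\]

(iii) In case (a), $P=G(G^*G)^{-1}G^*$. The matrix $G/\sqrt n$, its first two derivatives and $(G^*G/n)^{-1}$ are bounded, so $\|\ddot P\|\lesssim1$. Parseval's identity gives $\sum_hh^4\|e_i^*P_h\|^2\lesssim1$, which suffices.

In case (b), differentiating $PA=A$ and $P^2=P$ gives $\dot PP=(I-P)\dot AA^+$ and $\dot P=\dot PP+(\dot PP)^*$. Hence
\[
\|\dot P\|\le2\|\dot AA^+\|=2\|\dot DD^{-1}P+D\dot GA^+\|\lesssim1/|\theta| .
\]
Let $g$ equal $e_i^*P$ for $|\theta|\ge1/m$, and interpolate it linearly on $[-1/m,1/m]$. Then $\int\|e_i^*P-g\|^2d\mu\lesssim1/m$ and $\int\|\dot g\|^2d\mu\lesssim m$. By Parseval's identity,
\[
\sum_{|h|>m}\|e_i^*P_h\|^2\le2\int\|e_i^*P-g\|^2d\mu+\frac2{m^2}\int\|\dot g\|^2d\mu\lesssim\frac1m .\qedhere
\]
\end{proof}

\section{Proofs of Propositions \ref{prop:oracle} and \ref{prop:main}}\label{app:B}

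For a row-vector function $f$, put $\|f\|_d^2=\int\|f(\theta)\|^2|\theta|^{-2d}d\mu$.

\subsection{Proof of Proposition \ref{prop:oracle}}

\begin{proof}
Since $P\mathbf B=\mathbf B$, we have $P(L)\chi_t=\chi_t$. The error therefore equals
\[
e_i^*P(L)\xi_t+e_i^*(K-P)^{[M]}(L)X_t-e_i^*(P-P^{[M]})(L)X_t .
\]
The first term has variance at most $\Lambda\int\|e_i^*P\|^2d\mu\lesssim1/n$, by Lemma \ref{lem:loadings}(i). For the other two, \eqref{eq:size} gives $\E|f(L)X_t|^2\lesssim n\|f\|_d^2$. So the second term has variance $\lesssim1/n$, by Lemma \ref{lem:fourier}(i). The third has variance $\lesssim nM^{2(d-s)}$, by Lemmas \ref{lem:loadings}(iii) and \ref{lem:fourier}(ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

\begin{proof}
Each $O_P$ bound below comes from Markov's inequality, and is uniform in $n,i,T,M,B_T$ and $t$.

\smallskip\noindent\emph{Step 1: a reduction.}
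Parseval's identity gives $\sum_h\|e_i^*\widehat K_h\|^2\le1$. By the Cauchy--Schwarz inequality and \eqref{eq:size}, the error is therefore always $O_P(\sqrt{nM})$. This proves \eqref{eq:main} when $M\delta^2\ge c_0$, for any fixed $c_0>0$.

So assume $M\delta^2<c_0$. Then $TB_T>c_0^{-1/2}$. Also
\begin{equation}\label{eq:delta}
\delta\ge B_T+\frac1{TB_T}\ge T^{-1/2},
\end{equation}
and hence $M<c_0T$. We choose $c_0$ small enough that Lemma \ref{lem:row} applies and that the sum in \eqref{eq:estimator} runs over all $|h|\le M$.

\smallskip\noindent\emph{Step 2: the deterministic part.}
Let
\[
\Omega=\{\theta:\ 4\rho B_T\le|\theta|\le\pi-2\rho B_T\},
\]
so that $\mu(\Omega^c)\lesssim B_T\le\delta$. On $\Omega$ take $K$, $U$ and $V$ from Lemma \ref{lem:row}. Off $\Omega$ put $K=P$. By Proposition \ref{prop:oracle}, it remains to bound
\begin{equation}\label{eq:rest}
\widehat\chi_{it}-e_i^*K^{[M]}(L)X_t=\int e_i^*(\widehat K-K)Y\,d\mu,\qquad Y(\theta)=\sum_{|h|\le M}e^{\iota h\theta}X_{t-h}.
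\end{equation}

\smallskip\noindent\emph{Step 3: the sampling error.}
By \eqref{eq:size}, Parseval's identity and the triangle inequality,
\[
\E\int\|Y\|^2d\mu\lesssim nM,\qquad \E\sup_\theta\|Y\|\lesssim\sqrt n\,M .
\]
Use \eqref{eq:row} on $\Omega$, and $\|\widehat K-K\|\le1$ off $\Omega$. Up to a constant, the modulus of \eqref{eq:rest} is at most
\[
\Big(\int_\Omega|\theta|^{-2\Delta}U^2d\mu\Big)^{1/2}\Big(\frac1n\int\|Y\|^2d\mu\Big)^{1/2}
+\sup_\theta\|Y\|\,\Big(\int_\Omega(U^2+V)\,d\mu+\mu(\Omega^c)\Big).
\]
By \eqref{eq:moments} and $2\Delta<1$, this is $O_P\big(\sqrt{M/(TB_T)}+\sqrt n\,M\delta\big)$. Finally, the inequality of arithmetic and geometric means gives
\[
\sqrt{\frac M{TB_T}}\le\frac1{\sqrt n}+\frac{\sqrt n\,M}{TB_T}\le n^{-1/2}+\sqrt n\,M\delta .\qedhere
\]
\end{proof}

\section{Lemmas Used in Appendix \ref{app:B}}\label{app:C}

\subsection{Fourier Partial Sums}

\begin{lemma}\label{lem:fourier}
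Let $f$ be a bounded measurable row-vector function and let $M\ge1$.
\begin{enumerate}[(i)]
\item $\|f^{[M]}\|_d\lesssim\sup_\theta\|f(\theta)\|$.
\item If $\sum_{|h|>m}\|f_h\|^2\lesssim m^{-2s}$ for all $m\ge1$, then $\|f-f^{[M]}\|_d\lesssim M^{d-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assume $\|f(\theta)\|\le1$. Fix $\varepsilon=2^{-k}\pi$ with $k\ge0$, and let $g=f\,\mathbf 1\{|\theta|\le2\varepsilon\}$. Bessel's inequality gives $\int\|g^{[M]}\|^2d\mu\lesssim\varepsilon$. The Dirichlet kernel at $\omega$ is bounded by $\pi/|\omega|$. So, for $|\theta|\le\varepsilon$,
\[
\|(f-g)^{[M]}(\theta)\|\le\int_{|\omega|>2\varepsilon}\frac{\pi}{|\omega-\theta|}\,d\mu(\omega)\lesssim k+1 .
\]
The set $\varepsilon/2<|\theta|\le\varepsilon$ thus contributes $\lesssim(k+1)^22^{-k(1-2d)}$ to $\|f^{[M]}\|_d^2$. This is summable in $k$.

(ii) Let $p(\theta)=\sum_{m<|h|\le2m}f_he^{-\iota h\theta}$. Then $\int\|p\|^2d\mu\lesssim m^{-2s}$, and $\sup\|p\|^2\lesssim m^{1-2s}$ by the Cauchy--Schwarz inequality. Splitting the integral at $|\theta|=1/m$ gives
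\[
\|p\|_d^2\lesssim m^{2d-1}\sup\|p\|^2+m^{2d}\int\|p\|^2d\mu\lesssim m^{2(d-s)}.
\]
Since $s>d$, we can sum the norms $\|p\|_d$ over $m=M,2M,4M,\dots$.
\end{proof}

\subsection{One Row of the Estimated Projection}

\begin{lemma}\label{lem:row}
Let Assumptions \ref{as:shocks}--\ref{as:window} hold, and let $n$ and $TB_T$ exceed suitable constants. For $\theta\in\Omega$ there are a deterministic orthogonal projection $K(\theta)$ of rank $q$ and random variables $U(\theta),V(\theta)\ge0$, all measurable in $\theta$, such that $\|K-P\|\lesssim1/n$ and
\begin{gather}
\|e_i^*(\widehat K-K)\|\lesssim n^{-1/2}|\theta|^{-\Delta}U+U^2+V,\label{eq:row}\\
\E U^2\lesssim\frac1{TB_T},\qquad \int_\Omega\E V\,d\mu\lesssim\delta .\label{eq:moments}
\end{gather}
\end{lemma}

\begin{proof}
Fix $\theta\in\Omega$. The smoothing window avoids $0$ and $\pm\pi$. Hence $\frac{2\pi}{TB_T}\sum_jW((\theta-\omega_j)/B_T)$ is a full Riemann sum for $\int W$, and it equals $1+O(1/(TB_T))$. Let $w_j$ be the kernel weights normalized to sum to one. Then $w_j\lesssim1/(TB_T)$, and $w_j=0$ unless $|\omega_j-\theta|\le\rho B_T\le|\theta|/4$.

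For a centered process $y_t$ with spectral density $\Sigma_y$, put $\widehat\Sigma_y=\sum_jw_jJ_y(\omega_j)J_y(\omega_j)^*$. Rescaling does not change eigenvectors, so $\widehat K$ is the leading projection of $\widehat\Sigma_X$. Also
\begin{equation}\label{eq:fejer}
\E\widehat\Sigma_y=\sum_jw_j\int F(\omega-\omega_j)\Sigma_y(\omega)\,d\mu(\omega),
\end{equation}
where the Fej\'er kernel $F$ satisfies $\int F\,d\mu=1$ and $0\le F(\omega)\le\pi^2/(T|\omega|^2)$.

\smallskip\noindent\emph{Step 1: freezing the loadings.}
Let $\mathcal I$ be the arc $|\omega-\theta|\le|\theta|/2$. Put $\psi(\omega)=\varphi(\omega)$ on $\mathcal I$ and $\psi(\omega)=\varphi(\theta)$ elsewhere. Then $|\psi(\omega)|\asymp|\theta|^{-\tilde d}$ for \emph{every} $\omega$. Define the complex-valued processes
\[
\widetilde X_t=A(\theta)\psi(L)u_t+\xi_t,\qquad R_t=X_t-\widetilde X_t .
\]
By \eqref{eq:fejer}, the matrix $S=\E\widehat\Sigma_{\widetilde X}$ has the form required in Lemma \ref{lem:loadings}(ii). Let $K$ be its leading projection, and put
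\[
Q=I-K,\qquad \gamma=\lambda_q(S),\qquad H=(S+\gamma I)^{-1/2}.
\]
Then $\|K-P\|\lesssim1/n$ and $\gamma\gtrsim n|\theta|^{-2\tilde d}$. We take $n$ so large that $\gamma\ge\max(1,4\Lambda)$. With $\widetilde E=\widehat\Sigma_{\widetilde X}-S$, define
\[
U=\|H\widetilde EH\|_F+\|e_i^*Q\widetilde EH\|,\qquad V=\big(\tr\widehat\Sigma_R/\gamma\big)^{1/2}.
\]

\smallskip\noindent\emph{Step 2: the bound on $U$.}
For a fixed vector $v$, the process $v^*\widetilde X_t$ is obtained from $Z_t$ through the transfer function $v^*(\psi(\omega)A(\theta),B_\xi(\omega))$. Both the squared norm of this function and the spectral density of $v^*\widetilde X_t$ are
\[
\lesssim|\theta|^{-2\tilde d}\|v^*A(\theta)\|^2+\|v\|^2\lesssim v^*(S+I)v .
\]
Lemma \ref{lem:variance} therefore gives
\[
\E|v_1^*\widetilde Ev_2|^2\lesssim\frac{v_1^*(S+I)v_1\cdot v_2^*(S+I)v_2}{TB_T}.
\]
Sum this with $v_2$ ranging over the columns of $H$, and $v_1$ over those columns and $Qe_i$. Since
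\[
\tr H(S+I)H\le q+n(\Lambda+1)/\gamma\lesssim1,\qquad e_i^*Q(S+I)Qe_i\le\Lambda+1,
\]
we obtain $\E U^2\lesssim1/(TB_T)$.

\smallskip\noindent\emph{Step 3: the bound on $V$.}
We have $R_t=r(L)u_t$, where $r(\omega)=\varphi(\omega)(A(\omega)-A(\theta))$ on $\mathcal I$ and $r(\omega)=\mathbf B(\omega)-\mathbf B(\theta)$ elsewhere. Fix $j$ with $w_j>0$. On $\mathcal I$, Lemma \ref{lem:loadings}(i) and the bound on $F$ give
\begin{gather*}
\|r(\omega)\|^2\lesssim n|\theta|^{-2d}(1+\Delta/|\theta|)^2|\omega-\theta|^2,\\
F(\omega-\omega_j)|\omega-\theta|^2\lesssim B_T^2F(\omega-\omega_j)+1/T .
\end{gather*}
Off $\mathcal I$ we have $|\omega-\omega_j|\ge|\omega-\theta|/2\ge(|\omega|+|\theta|)/10$, so
\[
\int_{\mathcal I^c}F(\omega-\omega_j)\|r(\omega)\|^2d\mu\lesssim\frac nT\int_0^\infty\frac{x^{-2d}+|\theta|^{-2d}}{(x+|\theta|)^2}\,dx\lesssim\frac{n|\theta|^{-2d}}{T|\theta|}.
\]
Insert these bounds in \eqref{eq:fejer}. The arc $\mathcal I$ has length $|\theta|$, and $\tr(rr^*)\le q\|r\|^2$. After dividing by $\gamma$ we find
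\[
\E V\le(\E V^2)^{1/2}\lesssim|\theta|^{-\Delta}\Big\{\Big(1+\frac\Delta{|\theta|}\Big)B_T+\frac1{\sqrt{T|\theta|}}\Big\}.
\]
Now $\int_\Omega\Delta|\theta|^{-1-\Delta}d\mu\lesssim B_T^{-\Delta}$ and $\Delta<1/2$. Hence $\int_\Omega\E V\,d\mu\lesssim B_T^{1-\Delta}+T^{-1/2}$, which is $\lesssim\delta$ by \eqref{eq:delta}.

\smallskip\noindent\emph{Step 4: proof of \eqref{eq:row}.}
The left side is at most one, so we may assume $U,V\le1/16$. Let $\mathcal X$ and $\mathcal R$ be the matrices with columns $\sqrt{w_j}J_{\widetilde X}(\omega_j)$ and $\sqrt{w_j}J_R(\omega_j)$. Then
\[
\widehat\Sigma_X=(\mathcal X+\mathcal R)(\mathcal X+\mathcal R)^*,\qquad \|H\mathcal X\|^2=\|H\widehat\Sigma_{\widetilde X}H\|\le1+U,\qquad \|H\mathcal R\|\le V .
\]
It follows that $\|H(\widehat\Sigma_X-\widehat\Sigma_{\widetilde X})H\|\le3V$. Put $E=\widehat\Sigma_X-S$. Since $\|QH^{-1}\|^2\le\Lambda+\gamma\le2\gamma$,
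\[
\|HEH\|\le U+3V\le\tfrac14,\qquad \|e_i^*QEH\|\le U+3\sqrt{2\gamma}\,V .
\]
Lemma \ref{lem:perturb} now yields
\[
\|e_i^*(\widehat K-K)\|\lesssim\gamma^{-1/2}U+V+\big(\|e_i^*K\|+\Lambda/\gamma\big)(U+V).
\]
The factor $\|e_i^*K\|+\Lambda/\gamma$ is at most $2$. By Lemma \ref{lem:loadings}(i) and (ii), both this factor and $\gamma^{-1/2}$ are also $\lesssim n^{-1/2}|\theta|^{-\Delta}$. This proves \eqref{eq:row}.
\end{proof}

\section{Lemmas Used in Appendix \ref{app:C}}\label{app:D}

\subsection{Variance under a Bounded Spectrum}

\begin{lemma}\label{lem:variance}
Under Assumption \ref{as:shocks}, let $y_t=f(L)Z_t$ and $z_t=g(L)Z_t$ be complex scalar processes. Suppose that their spectral densities and the norms $\|f(\omega)\|$, $\|g(\omega)\|$ are everywhere at most one. If the weights $w_j\ge0$, $|j|<T/2$, sum to one, then
\[
\var\Big(\sum_jw_jJ_y(\omega_j)\overline{J_z(\omega_j)}\Big)\lesssim w_{\max}:=\max_jw_j .
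\]
\end{lemma}

\begin{proof}
Write $\alpha_j=J_y(\omega_j)$ and $\beta_j=J_z(\omega_j)$. The variance equals
\[
\sum_{j,k}w_jw_k\Big\{\E(\alpha_j\bar\alpha_k)\E(\bar\beta_j\beta_k)+\E(\alpha_j\beta_k)\E(\bar\beta_j\bar\alpha_k)+\cum(\alpha_j,\bar\beta_j,\bar\alpha_k,\beta_k)\Big\}.
\]
The discrete Fourier transform is unitary and the spectral density of $y_t$ is at most one. Hence $\E|\sum_kc_k\alpha_k|^2\le\sum_k|c_k|^2$ for all scalars $c_k$. By duality, $\sum_k|\E(\zeta\alpha_k)|^2\le\E|\zeta|^2$ for every square-integrable $\zeta$. The same holds for the $\beta_k$ and for the conjugates. By the Cauchy--Schwarz inequality in $k$, each of the first two terms contributes at most $w_{\max}$.

For the third term, write $\alpha_j=\sum_mf_{jm}Z_m$ with $f_{jm}=T^{-1/2}\sum_{t=1}^Tf_{t-m}e^{-\iota t\omega_j}$, and likewise $\beta_j=\sum_mg_{jm}Z_m$. These series converge in $L^4$ by Assumption \ref{as:shocks}. Unitarity and Parseval's identity give
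\[
\sum_j\|f_{jm}\|^2\le\sum_t\|f_{t-m}\|^2\le1,\qquad \sum_m\|g_{jm}\|^2=\int F(\omega-\omega_j)\|g(\omega)\|^2d\mu\le1 .
\]
The cumulant bound in Assumption \ref{as:shocks} extends to complex vectors by multilinearity. So the third term contributes at most a constant times
\[
\sum_m\Big(\sum_jw_j\|f_{jm}\|\,\|g_{jm}\|\Big)^2\le\sum_m\Big(\sum_jw_j\|f_{jm}\|^2\Big)\Big(\sum_jw_j\|g_{jm}\|^2\Big)\le w_{\max}.\qedhere
\]
\end{proof}

\subsection{Perturbation of One Row}

\begin{lemma}\label{lem:perturb}
Let $S$ and $\widehat S=S+E$ be positive semidefinite, with leading projections $K$ and $\widehat K$. Suppose that $\gamma=\lambda_q(S)>0$ and $\lambda_{q+1}(S)\le\Lambda\le\gamma/4$. Put $Q=I-K$ and $H=(S+\gamma I)^{-1/2}$. If $\varepsilon=\|HEH\|\le1/4$, then
\[
\|e_i^*(\widehat K-K)\|\le3\gamma^{-1/2}\|e_i^*QEH\|+8\big(\|e_i^*K\|+2\Lambda/\gamma\big)\varepsilon .
\]
\end{lemma}

\begin{proof}
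The hypothesis gives $\widehat S+\gamma I\succeq\frac34(S+\gamma I)$, so $\lambda_q(\widehat S)\ge\gamma/2$. Let $N$ invert $\widehat S$ on the range of $\widehat K$ and vanish on its orthogonal complement. Then $\|N\|\le2/\gamma$ and
\[
\|H^{-1}N\|^2=\|N(S+\gamma I)N\|\le\tfrac43\|N+\gamma N^2\|\le8/\gamma .
\]
From $\widehat K=\widehat SN$, $N=\widehat KN$ and $QS=QSQ$ we obtain
\begin{equation}\label{eq:identity}
Q\widehat K=QEN+(QS)(Q\widehat K)N .
\end{equation}
The first term has norm at most $\|QH^{-1}\|\,\varepsilon\,\|H^{-1}N\|\le4\varepsilon$, since $\|QH^{-1}\|^2\le2\gamma$. The second has norm at most $(2\Lambda/\gamma)\|Q\widehat K\|\le\frac12\|Q\widehat K\|$. By \eqref{eq:proj}, it follows that $\|\widehat K-K\|=\|Q\widehat K\|\le8\varepsilon$. The $i$th row of \eqref{eq:identity} now gives
\[
\|e_i^*Q\widehat K\|\le\sqrt{8/\gamma}\;\|e_i^*QEH\|+16\Lambda\varepsilon/\gamma .
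\]
The lemma follows from $\widehat K-K=Q\widehat K+K(\widehat K-K)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ammon et~al.(2026)]{AHT}
Ammon, D., Hartl, T., and Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.

\bibitem[Barigozzi et~al.(2023)]{BLL}
Barigozzi, M., La Vecchia, D., and Liu, H. (2023). General spatio-temporal factor models for high-dimensional random fields on a lattice. arXiv:2312.02591.

\bibitem[Brillinger(1981)]{Brillinger}
Brillinger, D.~R. (1981). \emph{Time Series: Data Analysis and Theory}. Holden-Day.

\bibitem[Cape et~al.(2019)]{CTP}
Cape, J., Tang, M., and Priebe, C.~E. (2019). The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. \emph{Annals of Statistics}, 47, 2405--2439.

\bibitem[Cheung(2022)]{Cheung}
Cheung, Y.~L. (2022). Long memory factor model: On estimation of factor memories. \emph{Journal of Business \& Economic Statistics}, 40, 756--769.

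\bibitem[Davis and Kahan(1970)]{DK}
Davis, C., and Kahan, W.~M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7, 1--46.

\bibitem[Ergemen(2023)]{Ergemen}
Ergemen, Y.~E. (2023). Parametric estimation of long memory in factor models. \emph{Journal of Econometrics}, 235, 1483--1499.

\bibitem[Fan et~al.(2018)]{FWZ}
Fan, J., Wang, W., and Zhong, Y. (2018). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. \emph{Journal of Machine Learning Research}, 18. arXiv:1603.03516.

\bibitem[Forni et~al.(2000)]{FHLR00}
Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2000). The generalized dynamic-factor model: Identification and estimation. \emph{Review of Economics and Statistics}, 82, 540--554.

\bibitem[Forni et~al.(2004)]{FHLR04}
Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2004). The generalized dynamic factor model: Consistency and rates. \emph{Journal of Econometrics}, 119, 231--255.

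\bibitem[Gersing et~al.(2023)]{GBRD}
Gersing, P., Barigozzi, M., Rust, C., and Deistler, M. (2023). The canonical decomposition of factor models: Weak factors are everywhere. arXiv:2307.10067.

\bibitem[Giraitis and Koul(2013)]{GK}
Giraitis, L., and Koul, H.~L. (2013). On asymptotic distributions of weighted sums of periodograms. \emph{Bernoulli}, 19, 2389--2413.

\bibitem[Golub and Pereyra(1973)]{GP}
Golub, G.~H., and Pereyra, V. (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM Journal on Numerical Analysis}, 10, 413--432.

\bibitem[Hunt et~al.(1973)]{HMW}
Hunt, R., Muckenhoupt, B., and Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. \emph{Transactions of the American Mathematical Society}, 176, 227--251.

\bibitem[Jirak and Wahl(2022)]{JW}
Jirak, M., and Wahl, M. (2022). Quantitative limit theorems and bootstrap approximations for empirical spectral projectors. arXiv:2208.12871.

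\bibitem[Robinson(1995)]{Robinson}
Robinson, P.~M. (1995). Gaussian semiparametric estimation of long range dependence. \emph{Annals of Statistics}, 23, 1630--1661.

\bibitem[Stewart and Sun(1990)]{SS}
Stewart, G.~W., and Sun, J.-G. (1990). \emph{Matrix Perturbation Theory}. Academic Press.

\bibitem[Wen and Hurvich(2026)]{WH}
Wen, Q., and Hurvich, C.~M. (2026). Long memory in intrinsically dynamic factor models. arXiv:2605.24156.

\end{thebibliography}

\end{document}
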